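# Sliding GDA-AM: On the table size needed to solve minimax problems via Anderson Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

GDA-AM applies Anderson Mixing to gradient descent ascent (GDA). It is defined with a table that slides over the last $p+1$ iterates, but it has been analyzed through restarted GMRES. We ask how large a sliding table has to be. For simultaneous updates on bilinear games, no size is enough in exact arithmetic. For regularized bilinear games of condition number $\kappa$, we find the exact stability threshold for every $p$: it is a finite product of sines. At the normalized step size $1$, stability requires $p\sim\pi^3\kappa^2/\Gamma(1/4)^4$. For odd $p$ we also find the exact worst-case rate. With the best step size it amounts to $\Theta(\kappa^2/p+\kappa\log\kappa)$ iterations per digit. Alternating updates behave differently: a table whose size is independent of the conditioning makes the first player converge on every bilinear game.

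## 1 Introduction

Adversarial learning leads to problems of the form $\min_x\max_y f(x,y)$, on which GDA often spirals away from the equilibrium. He et al. (2022) proposed to stabilize it with Anderson Mixing (Anderson, 1965), which combines recent iterates by least squares. Their algorithms are stated with a *truncated*, or sliding, table, whose oldest entry is discarded at each step. Their implementation clears the table periodically, and their rates are those of restarted GMRES.

The sliding table is the most common form of Anderson Mixing, and GMRES theory does not describe it. The known global guarantees assume that the underlying map is a contraction (Toth & Kelley, 2015; Lerman & Zhang, 2026). They therefore apply only when GDA needs no stabilization. So we ask: *how long must a sliding table be to make a divergent GDA iteration converge?*

**Our contributions:** We answer this question exactly for simultaneous GDA on regularized bilinear games. An explicit inequality in the table size, the step size and the conditioning separates linear convergence from every initial table and exponential divergence from some table. The required size is a power of $\kappa$ whose exponent varies continuously with the step size.

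For odd table sizes we compute the worst-case rate and optimize it over the step size. A longer table gives a proportional speed-up until $p\approx\kappa/\log\kappa$. The gain then stops, a factor $\log\kappa$ short of extra-gradient.

Finally, we treat unregularized bilinear games. There the simultaneous method makes no progress at all, while the alternating method always finds the first player's equilibrium strategy once $p$ exceeds a constant that depends only on the normalized step size.

## 2 Preliminaries and background

### 2.1 Minimax optimization

All methods below commute with translations, so we place the equilibrium at $w^*=0$, where $w=(x,y)$.

**Definition 1.** The class $\mathcal B(\mu,L)$ consists of the games, in any dimension,
$$f(x,y)=\tfrac\mu2\|x\|^2+x^TAy-\tfrac\mu2\|y\|^2,\qquad \|A\|\le L .$$
Its condition number is $\kappa=L/\mu$. A *bilinear game* has $\mu=0$ and $A$ invertible.

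### 2.2 Fixed-point iteration and Anderson Mixing (AM)

Let $g(w)=Gw$ with $G$ real and $I-G$ invertible, and write $r_t=g(w_t)-w_t$. Given a table $(w_{t-p},\dots,w_t)$, AM chooses real weights with $\sum_i\beta_i=1$ that minimize the norm of
$$u_t=\sum_{i=0}^p\beta_ir_{t-i},\qquad\text{and sets}\qquad w_{t+1}=\sum_{i=0}^p\beta_i\,g(w_{t-i}).$$
Thus $u_t$ is the projection of the origin on the affine hull of the stored residuals, and
$$r_{t+1}=Gu_t,\qquad \langle u_t,r_{t-i}\rangle=\|u_t\|^2\quad(0\le i\le p).\tag{1}$$
In particular, $w_{t+1}$ is unique even when the weights are not, and $\|u_t\|\le\|r_t\|\le\|G\|^t\|r_0\|$.

### 2.3 AM and GMRES

Suppose AM starts from one point and has discarded no entry. Then $u_t$ is the $t$-th GMRES residual, *provided the GMRES residual norms decrease strictly* (Walker & Ni, 2011; Potra & Engler, 2013). Both conditions matter for games. GMRES stagnates at its first step on a skew-symmetric system, and a sliding table soon discards entries.

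## 3 GDA-AM with a sliding table

Simultaneous and alternating GDA-AM apply the recursion of Section 2.2 to a GDA step of size $\eta$. We study the first on $\mathcal B(\mu,L)$ and both on bilinear games. The matrices are
$$G^{(Sim)}=\begin{bmatrix}(1-\eta\mu)I&-\eta A\\ \eta A^T&(1-\eta\mu)I\end{bmatrix},\qquad G^{(Alt)}=\begin{bmatrix}I&-\eta A\\ \eta A^T&I-\eta^2A^TA\end{bmatrix}.$$

The state of the method is its table. A *run* starts from any table $(w_{-p},\dots,w_0)$. The usual start from one point, which we call a *cold start*, is the table with equal entries.

**Definition 2.** The pair $(p,\eta)$ is *stable* if every run of simultaneous GDA-AM on every game in $\mathcal B(\mu,L)$ converges to $w^*$. The *worst-case rate* $\rho_p(\eta)$ is the supremum of $\limsup_t\|w_t\|^{1/t}$ over these games and runs.

The recursion is homogeneous, so a divergent table can be scaled into any neighborhood of $w^*$. If a game has such a table, every convergent run on it can be made divergent by arbitrarily small changes to $p+1$ consecutive iterates.

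## 4 Convergence results for sliding GDA-AM

All proofs are in Appendix B.

### 4.1 Bilinear games

**Proposition 4.1** [No progress without regularization]. *On a bilinear game, simultaneous GDA-AM satisfies $\|u_{t+1}\|\ge\|u_t\|$ for all $t$, whichever old entries are discarded at each step. With a cold start and a sliding table,*
$$w_t=(G^{(Sim)})^{\lceil t/(p+1)\rceil}w_0,$$
*which diverges for every $w_0\ne0$.*

The first statement also covers restarted and unlimited tables. Hence the convergence asserted in Theorem 4.1 of He et al. (2022) fails for the exact recursion. Convergence observed in computations must come from something outside it, such as rounding or regularization of the least-squares problem.

### 4.2 Simultaneous GDA-AM

Now let $\mu,L>0$ and $0<\eta<1/\mu$. Put
$$\varepsilon=\eta\mu,\qquad \varphi=\arctan\frac{\eta L}{1-\eta\mu},\qquad N=p+2,\qquad \nu=\lfloor N/2\rfloor .$$
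The angle $\varphi$ is the largest rotation in one GDA step. Define
$$E_p(\varphi)=c_p\prod_{j=0}^{\nu-1}4\sin^2\frac{\varphi+j\pi}{N},\qquad c_p=\begin{cases}1/2,&p\text{ even},\\ 1,&p\text{ odd}.\end{cases}$$

**Theorem 4.2** [Exact stability threshold]. *For every $p\ge0$, the pair $(p,\eta)$ is stable if and only if*
$$\eta\mu>E_p(\varphi).$$
*In that case all runs satisfy $\|r_t\|\le C\rho^t\|r_0\|$, where $C$ and $\rho<1$ depend only on $p,\varepsilon,\varphi$. If $\eta\mu<E_p(\varphi)$, some run on a game with $x,y\in\mathbb R^\nu$ diverges exponentially.*

For $p=0$ this is the classical condition $\eta<2\mu/(\mu^2+L^2)$ for GDA.

**Corollary 4.3** [Step size and table size]. *Let $\kappa\to\infty$.*

*(i) For fixed $p$, the supremum of the stable step sizes and the infimum of the unstable ones are both $(1+o(1))K_p\,\mu/L^2$. Here $K_p=N$ for even $p$, and $K_p=N\cos^2\frac{\pi}{2N}$ for odd $p$.*

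*(ii) For fixed $\eta L=\tan\varphi_0$, the method is stable for $p\ge(1+o(1))p^*$ and unstable for $p\le(1-o(1))p^*$, where*
$$p^*=\pi\left(\frac{\pi\kappa}{\Gamma(\varphi_0/\pi)^2\tan\varphi_0}\right)^{\pi/(\pi-2\varphi_0)} .$$
*For $\eta L=1$ this gives $p^*=\pi^3\kappa^2/\Gamma(1/4)^4\approx0.179\,\kappa^2$.*

We turn to rates. For odd $p$ and $0<\rho\le1$, let $\theta_j\in(0,\pi)$ be the unique solution of
$$\Psi(\theta):=\frac{(p+1)\theta}{2}+\arctan\frac{\rho-\cos\theta}{\sin\theta}=\varphi+j\pi,\qquad 0\le j<\nu .\tag{2}$$
Set
$$E_p(\varphi,\rho)=\prod_{j=0}^{\nu-1}(1-2\rho\cos\theta_j+\rho^2).$$
At $\rho=1$ we have $\Psi=N\theta/2$, so $E_p(\varphi,1)=E_p(\varphi)$.

**Theorem 4.4** [Exact worst-case rate]. *If $p$ is odd and $(p,\eta)$ is stable, then $\rho_p(\eta)$ is the unique root $\rho\in(0,1)$ of $E_p(\varphi,\rho)=\eta\mu$.*

**Theorem 4.5** [Rate at the best step size]. *Let $\delta_p=\sup_{0<\eta<1/\mu}(1-\rho_p(\eta))$. As $\kappa\to\infty$, uniformly in odd $p$,*
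$$\delta_p=\Theta\Big(\min\Big\{\frac p{\kappa^2},\frac1{\kappa\log\kappa}\Big\}\Big),\qquad\text{and}\qquad \sup_{p\text{ odd}}\delta_p=\frac{\pi/e+o(1)}{\kappa\log\kappa}.$$
*The lower bound in the first formula holds for every $p\ge1$. It also holds on the class of all $L$-smooth, $\mu$-strongly-convex-strongly-concave quadratic games.*

**Remark 4.6.** Restarting behaves very differently. Suppose that $\eta L\le\sqrt3$, that $p\ge2$, and that a cold start is made every $p+1$ steps. GMRES does not stagnate when $\mu>0$. So the last mixed residuals $u,u'$ of consecutive cycles satisfy $\|u'\|\le\|P(G)Gu\|$ for
$$P(\lambda)=\frac{2+(\lambda-1+\varepsilon)^2}{2+\varepsilon^2}.$$
The matrix $G$ is normal, and $(1+s^2)(2-s^2)^2\le4$ for $s^2\le3$. Hence $\|u'\|\le2\|u\|/(2+\varepsilon^2)$. At $\eta L=1$, three restarted entries therefore suffice where a sliding table needs about $0.179\kappa^2$.

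### 4.3 Alternating GDA-AM

**Theorem 4.7** [Convergence of the first player]. *For every $\tau>0$ there are $p_0$ and $C$, depending only on $\tau$, with the following property. On every bilinear game with $\eta\|A\|\le\tau$, every run of alternating GDA-AM with $p\ge p_0$ satisfies*
$$\sup_{t\ge0}\|r_t\|^2+\sum_{t\ge1}\|\eta^2AA^Tx_t\|^2\le C\|r_0\|^2 .$$
*In particular, the run is bounded and $x_t\to x^*$. If the mixing weights stay bounded, then also $y_t\to y^*$. For sufficiently small $\tau$ one can take $p_0=3$.*

This includes step sizes $\eta\|A\|>2$, at which alternating GDA diverges exponentially.

### 4.4 Discussion of obtained rates

For $G^{(Sim)}$, the norm and the numerical radius both equal the spectral radius. Bounds in terms of either quantity certify nothing beyond the stability region of GDA. Three points describe the scope of our results.

**1:** The guarantees for simultaneous GDA-AM are nonasymptotic and independent of the dimension. They need no bound on the weights and no conditioning of the table, and they cover cold starts.

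**2:** For $\mu>0$, the matching lower bounds use specially chosen tables. We do not prove that an unperturbed cold start attains them. For even $p$ the threshold is exact, but we only bound the rate from above.

**3:** Extra-gradient needs $O(\kappa)$ iterations per digit (Mokhtari et al., 2020). By Theorem 4.5, no sliding table with odd $p$ matches this in the worst case, at any step size below $1/\mu$.

## 5 Examples

The smallest critical run can be checked by hand. Take $p=1$, $\eta=1$ and
$$f(x,y)=\tfrac{2-\sqrt3}{2}(x^2-y^2)+(\sqrt3-1)xy .$$
Then $\varphi=\pi/4$ and $\eta\mu=4\sin^2(\pi/12)=E_1(\varphi)$. In the variable $x+iy$, a GDA step multiplies by $e^{i\pi/4}/\cos(\pi/12)$. Let the stored residuals be consecutive vertices, in counterclockwise order, of a regular dodecagon centered at $0$. AM selects their midpoint, and the GDA step sends it to the next vertex. The run has period $12$.

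For $\eta=1/(L+\mu)$ we always have $\varphi=\pi/4$, and stability means $\kappa<1/E_p(\pi/4)-1$. In the table below, the last two values use the asymptotic formula (8).

| $p$ | 0 | 1 | 2 | 10 | 100 |
|---|---|---|---|---|---|
| critical $\kappa$ | 2.41 | 2.73 | 3.75 | ≈ 7.2 | ≈ 23 |

## 6 Conclusion

We determined exactly when a sliding table stabilizes simultaneous GDA on regularized bilinear games and, for odd table sizes, how fast it then converges. On games, sliding and restarting are not interchangeable. The worst case over cold starts remains open, as does unconditional convergence of the second player in the alternating method.

## Appendix A. Related work

Toth & Kelley (2015) showed that sliding AM is no slower than a contractive affine iteration. Garner et al. (2023) proved a strict improvement for symmetric maps. De Sterck & He (2022) studied the method as a map on tables, which is our viewpoint. Pollock & Rebholz (2021) gave one-step estimates for noncontractive maps under an independence condition on the table. Quartz et al. (2026) constructed divergent runs for nonlinear contractions, and Krzysik et al. (2023) computed rates for restarted AM of depth one. Shugart & Altschuler (2025) studied the best rates of general first-order methods on quadratic games.

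The closest work is Lerman & Zhang (2026). They use (1) to bound the rate by the numerical radius. They also decide, through cosine moment equations, when AM beats the norm of a contraction. Our rotating runs satisfy similar moment equations. In their extremal runs AM reproduces the plain iteration, whereas ours have nontrivial weights and include expansive maps.

That GMRES stagnation halts untruncated AM is due to Walker & Ni (2011) and Potra & Engler (2013). Proposition 4.1 extends this, for bilinear games, to every rule for discarding entries. Lemma B.1 uses the multiplier technique of robust control (Megretski & Rantzer, 1997; Lessard et al., 2016). Pairing a tangent interpolant with a quadrature formula is classical in one-sided approximation; see Graham & Vaaler (1981).

## Appendix B. Theoretical results

### B.1 Difficulty of the analysis

The weights depend nonlinearly on the table and can be unbounded, so our upper bounds use only (1). This leads to an extremal problem for polynomials with values in a sector. The main work is to solve that problem (Lemma B.2) and to show that an actual run attains its value (Lemma B.3).

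Write $n=p+1$. For $0<\varphi<\pi/2$, call a real polynomial $q$ *admissible* if $\deg q\le n$, $q(0)=1$, and $\operatorname{Re}(e^{\pm i\varphi}q)\ge0$ on the unit circle. The last condition says that $q$ takes values in the sector $|\arg|\le\pi/2-\varphi$.

**Lemma B.1.** *Let the numerical range of $G$ lie in the closed sector $|\arg\zeta|\le\varphi$ and in the half-plane $\operatorname{Re}\zeta\le1-\varepsilon$. If $q$ is admissible, $\rho>0$ and $q(\rho)<\varepsilon$, then every run satisfies $\|r_t\|\le C\rho^t\|r_0\|$, where $C$ depends only on $q,\rho,\varepsilon$ and a bound for $\|G\|$.*

*Proof.* Let $v_t=\rho^{-t}u_t$ for $0\le t\le T$, and $v_t=0$ otherwise. Put $\hat v=\sum_t v_tz^t$ and $q=\sum_l q_lz^l$. By Parseval's identity,
$$\sum_{t=0}^T\sum_{l=0}^nq_l\langle v_t,Gv_{t-l}\rangle=\frac1{2\pi}\int_{|z|=1}\operatorname{Re}\big(q\,\hat v^*G\hat v\big)\,|dz|\ge0 .$$
By (1), $\langle v_t,Gv_{t-l}\rangle=\rho^l\|v_t\|^2$ for $1\le l\le\min(t,n)$. The term $l=0$ is at most $(1-\varepsilon)\|v_t\|^2$. So for $t\ge n$ the inner sum is at most $-(\varepsilon-q(\rho))\|v_t\|^2$. The terms with $t<n$ are $O(\|r_0\|^2)$. Hence $\sum_t\|v_t\|^2=O(\|r_0\|^2)$ uniformly in $T$, and $r_{t+1}=Gu_t$ finishes the proof. ∎

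The hypothesis holds for $G^{(Sim)}$, whose numerical range lies in $1-\varepsilon+i[-\eta L,\eta L]$.

### B.2 The extremal polynomial

For $0<\theta<\pi$ put
$$z=e^{-i\theta},\qquad \xi=\cos\theta,\qquad R=|\rho-z|,\qquad \chi=\arctan\frac{\rho-\xi}{\sin\theta}.$$
Then $\Psi=n\theta/2+\chi$, and
$$R\,e^{i\chi}=\sin\theta+i(\rho-\xi),\qquad \rho-z=iR\,e^{-i\chi},\qquad 2\Psi'=N+\frac{1-\rho^2}{R^2}.$$
So for $\rho\le1$ the function $\Psi$ increases to $N\pi/2$. It starts from $-\pi/2$ if $\rho<1$, and from $0$ if $\rho=1$. We use (2) to define nodes for even $p$ as well. Given nodes $z_j=e^{-i\theta_j}$, let
$$\omega(z)=\prod_{j<\nu}(z-z_j)(z-\bar z_j)=e^{-i\nu\theta}\,\Omega(\theta),\qquad \Omega=\prod_{j<\nu}(2\cos\theta-2\cos\theta_j).$$

**Lemma B.2.** *For odd $p$ and $0<\rho\le1$, there is an admissible $q$ with $q(\rho)=E_p(\varphi,\rho)$. For even $p$, there is an admissible $q$ with $q(1)=E_p(\varphi)$. In both cases $q$ is strictly decreasing on $[-1,1]$.*

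*Proof.* Let $m(z)=1$ for odd $p$. For even $p$, let $m(z)=1+z$ and $\rho=1$.

*Step 1: construction.* Define
$$k(\xi)=\frac{\sin^2\theta}{R^2\Psi'}=\frac{1-\xi^2}{\rho N(\xi_*-\xi)},\qquad \xi_*=\frac{N(1+\rho^2)+1-\rho^2}{2\rho N}\ge1 .$$
Let $\theta_j(\psi)$ solve $\Psi=\psi+j\pi$, so that $\theta_j=\theta_j(\varphi)$. Put $\xi_j(\psi)=\cos\theta_j(\psi)$ and
$$H_\psi(\xi)=\sum_{j<\nu}\frac{k(\xi_j(\psi))}{\xi-\xi_j(\psi)},\qquad q(z)=\frac{\omega(z)}{m(z)}\Big[1-(z-\rho)H_\varphi\Big(\frac{z+z^{-1}}2\Big)\Big].$$
Since $\frac12(z+z^{-1})-\cos\theta_j=(z-z_j)(z-\bar z_j)/(2z)$, the product $mq$ is a real polynomial of degree at most $2\nu$. It equals $1$ at $0$ and $\omega(\rho)$ at $\rho$. For even $p$ we have $k=(1+\xi)/N$, so $H_\varphi(-1)=-1/2$ and the bracket vanishes at $z=-1$. In both cases $q$ is a polynomial of degree at most $n$ with the required values.

*Step 2: the argument of $q$.* With $S=\rho-\xi+R^2H_\varphi(\xi)$,
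$$q(e^{-i\theta})=\frac{\Omega}{R|m|}\,e^{-i\Psi}(\sin\theta+iS).$$
This does not vanish on $(0,\pi)$, because $\Omega S$ has a nonzero limit at each node. The nodes cut $(0,\pi)$ into gaps numbered $0,\dots,\nu$, and $\Omega$ has sign $(-1)^j$ on gap $j$. There, an argument of $q$ is
$$\Phi(\theta)=j\pi-\Psi+\arctan(S/\sin\theta).$$
At each node, $S\to+\infty$ from the left and $S\to-\infty$ from the right. So $\Phi$ extends continuously, hence analytically, across the nodes. The choice of $k$ gives
$$\frac{\sin\theta}{S}=-\Psi'(\theta_j)(\theta-\theta_j)+O\big((\theta-\theta_j)^2\big).$$
Therefore
$$\Phi(\theta_j)=\pi/2-\varphi,\qquad \Phi'(\theta_j)=0 .\tag{3}$$

*Step 3: $\Phi>0$.* We claim that
$$\frac{\sin\theta\tan\Psi-\rho+\xi}{R^2}=\frac{\sin(n\theta/2)}{R\cos\Psi}=H_{\pi/2}(\xi).\tag{4}$$
The first equality is the formula for $\tan\Psi-\tan\chi$. In terms of Chebyshev polynomials, the middle expression is $U_{\nu-1}/(U_\nu-\rho U_{\nu-1})$ for odd $p$, and $(U_{\nu-1}+U_{\nu-2})/(2T_\nu)$ for even $p$. It is thus a proper rational function with the $\nu$ simple poles $\xi_j(\pi/2)$. The left side shows that its residues are the values of $k$. This proves (4).

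Fix $\xi\in(-1,1)$. The function
$$s\mapsto\frac{\rho N\,k(s)}{\xi-s}=-1+\frac{1-\xi^2}{(\xi_*-\xi)(\xi-s)}+\frac{\xi_*^2-1}{(\xi_*-\xi)(\xi_*-s)}$$
is strictly increasing on each subinterval of $(-1,1)$ that avoids $\xi$. Hence $H_\varphi(\xi)>H_{\pi/2}(\xi)$ whenever $\xi$ lies in none of the intervals $[\xi_i(\pi/2),\xi_i(\varphi)]$, $i<\nu$.

Now let $\theta$ lie in gap $j$. If $\Psi-j\pi\le-\pi/2$, then $\Phi>0$ by its definition. Otherwise $|\Psi-j\pi|<\pi/2$, and $\xi$ lies in none of those intervals. Then (4) gives $S/\sin\theta>\tan\Psi$, so again $\Phi>0$.

*Step 4: $\Phi\to0$ at both ends.* Let $\theta\to\pi$. For odd $p$ we have $0<\Phi<(\nu+\frac12)\pi-\Psi\to0$. For even $p$, the function $S$ vanishes at $\xi=-1$, so $S/\sin\theta\to0$, while $\Psi\to\nu\pi$.

Let $\theta\to0$. If $\rho=1$, then $S=O(\theta^2)$ and $\Psi\to0$. If $\rho<1$, then $p$ is odd and $\Psi\to-\pi/2$. It suffices to show that $S<0$ at $\xi=1$, that is, $(1-\rho)H_\varphi(1)<1$. The proof of (4), with $-\cot$ in place of $\tan$, gives
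$$\frac{T_\nu(\xi)}{T_{\nu+1}(\xi)-\rho T_\nu(\xi)}=\sum_{j=0}^{\nu}\frac{k(\xi_j(0))}{\xi-\xi_j(0)} .\tag{5}$$
Set $\xi=1$ and drop the positive term $j=\nu$. This gives $H_0(1)<1/(1-\rho)$. Moreover $H_\varphi(1)\le H_0(1)$, because $k(s)/(1-s)$ is increasing and $\xi_j(\varphi)<\xi_j(0)$.

*Step 5: $\Phi\le\pi/2-\varphi$.* The function $|q|^2\Phi'=-\operatorname{Re}(zq'\bar q)$ is a nonzero polynomial in $\xi$ of degree at most $n$. So $\Phi'$ has at most $n$ zeros in $(0,\pi)$, counted with multiplicity.

By (3) and Step 4, $\Phi-(\pi/2-\varphi)$ has $\nu$ zeros of order at least two and is negative near both ends. If it were positive somewhere, it would have two zeros of odd order, and hence at least $2\nu+2$ zeros with multiplicity. Rolle's theorem would then give $\Phi'$ at least $2\nu+1>n$ zeros, a contradiction.

Steps 3 and 5 and conjugate symmetry show that $q$ is admissible. They also give $\operatorname{Im}q\ge0$ on the boundary of the lower half-disk, and hence inside it. So $q'\le0$ on $(-1,1)$. Since $q$ is not constant, it is strictly decreasing. ∎

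### B.3 Rotating runs

**Lemma B.3.** *Let $\rho>0$, $0<\psi<\pi/2$ and $m(z)=1-bz$, where $b=0$ for odd $p$ and $b<0$ for even $p$. Suppose that $0<\theta_0<\dots<\theta_{\nu-1}<\pi$ satisfy*
$$\nu\theta_j+\chi(\theta_j)+\arg m(z_j)=\psi+j\pi .$$
*Define*
$$\epsilon=\frac{\omega(\rho)}{m(\rho)},\qquad \sigma_j=\frac{2\rho\epsilon\,m(z_j)}{z_j(\rho-z_j)\,\omega'(z_j)} .$$
*For even $p$, assume also that*
$$\sum_j|\sigma_j|\,\frac{\rho+b-(1+b\rho)\cos\theta_j}{|m(z_j)|^2}=0.\tag{6}$$
*Then $0<\epsilon<1$, and the game with $\eta\mu=\epsilon$ and $\eta A=(1-\epsilon)\tan\psi\cdot I_\nu$ has a run with $\|w_t\|=\rho^t\|w_0\|\neq0$.*

*Proof.* Let $P$ be a real polynomial of degree at most $n$. The function $mP/(z(z-\rho)\omega)$ is $O(z^{-2})$ at infinity, so its residues sum to zero. This is the quadrature formula
$$P(\rho)=\epsilon P(0)+\operatorname{Re}\sum_j\sigma_jP(z_j).\tag{7}$$
We have $z_j\omega'(z_j)=ie^{-i\nu\theta_j}\Omega'(\theta_j)$, and $\Omega'(\theta_j)$ has sign $(-1)^{j+1}$. The node equation therefore gives $\arg\sigma_j=\psi$.

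Let $\lambda=\sum_j\sigma_j$ and $a_j=\sigma_j/\lambda$. Then $a_j>0$ and $\sum_j a_j=1$. Taking $P=1$ in (7) gives $\epsilon<1$ and $\lambda=(1-\epsilon)(1+i\tan\psi)$.

Identify $(x,y)$ with $x+iy\in\mathbb C^\nu$, so that $G^{(Sim)}$ is multiplication by $\lambda$. For $t\in\mathbb Z$ define
$$u_t=\big(\sqrt{a_j}\,(\rho/z_j)^t\big)_j,\qquad r_t=\lambda u_{t-1},\qquad w_t=r_t/(\lambda-1).$$
By (7) with $P=z^l$, we have $\langle u_t,r_{t-l+1}\rangle=\rho^{2t}=\|u_t\|^2$ for $1\le l\le n$. It remains to show that $u_t$ lies in the affine hull of these residuals.

Interpolation at $0$, the $z_j$ and the $\bar z_j$ gives a real polynomial $B$ of degree at most $2\nu$ with $B(0)=0$ and $B(z_j)=1/\lambda$. Its coefficient of $z^{2\nu}$ is
$$2\operatorname{Re}\sum_j\frac1{\lambda z_j\omega'(z_j)}=\frac1{\rho\epsilon}\sum_ja_j\operatorname{Re}\frac{\rho-z_j}{m(z_j)} .$$
For even $p$ this vanishes by (6), and for odd $p$ we have $2\nu=n$. In both cases we may write $B(z)=\sum_{l=1}^n\beta_{l-1}(z/\rho)^l$. The equations $\lambda B(z_j)=1$ say that $u_t=\sum_i\beta_ir_{t-i}$. Finally, (7) gives $\sum_i\beta_i=B(\rho)=\sum_ja_j=1$. ∎

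### B.4 Proofs of theorems

**Proof of Proposition 4.1.** The matrix $G-I$ is skew-symmetric, so $\langle u_t,r_{t+1}\rangle=\langle u_t,Gu_t\rangle=\|u_t\|^2$. With (1), this shows that every residual $r$ in the next table satisfies $\langle u_t,r\rangle=\|u_t\|^2$. So does $u_{t+1}$, and Cauchy–Schwarz gives the first claim.

If a table holds only copies of $r$ and $Gr$, including at least one $r$, then its mixed residual is $r$. The formula for $w_t$ follows by induction. Divergence follows from $\|Gw\|^2\ge(1+\eta^2\sigma_{\min}(A)^2)\|w\|^2$. ∎

**Proof of Theorem 4.2.** If $\varepsilon>E_p(\varphi)$, Lemma B.2 gives an admissible $q$ with $q(1)<\varepsilon$. Then $q(\rho)<\varepsilon$ for some $\rho<1$, and Lemma B.1 applies.

Now let $\varepsilon\le E_p(\varphi)$. The function $E_p$ increases strictly from $E_p(0)=0$, so $E_p(\psi_0)=\varepsilon$ for some $\psi_0\in(0,\varphi]$. Apply Lemma B.3 with $\rho=1$, $\psi=\psi_0$ and $\theta_j=2(\psi_0+j\pi)/N$. For even $p$ take $b=-1$; then $\arg m(z_j)=-\theta_j/2$, and every term of (6) vanishes. We get $\epsilon=\varepsilon$ and a run of constant norm on a game with $\|A\|\le L$. So $(p,\eta)$ is unstable.

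Suppose that $\psi_0<\varphi$. By the implicit function theorem, the nodes depend smoothly on $(\rho,\psi,b)$ near the values just used. For even $p$ and $\rho=1$, the left side of (6) is $1+b$ times a positive smooth function. So (6) can be solved for $b$ as a smooth function of $(\rho,\psi)$, with $b=-1$ when $\rho=1$.

For either parity we obtain a continuous function $\epsilon(\rho,\psi)$ near $(1,\psi_0)$, with $\epsilon(1,\psi)=E_p(\psi)$. For $\rho>1$ close to $1$, the intermediate value theorem gives $\psi<\varphi$ with $\epsilon(\rho,\psi)=\varepsilon$. The corresponding run diverges like $\rho^t$. ∎

**Proof of Corollary 4.3.** The identity $\prod_{j=0}^{N-1}2\sin\frac{\psi+j\pi}N=2\sin\psi$ gives $E_p(\pi/2)=1$, and $E_p(\varphi)\sim\varphi^2/K_p$ as $\varphi\to0$. Since $\varepsilon=\tan\varphi/(\kappa+\tan\varphi)$, stability is equivalent to
$$\kappa<\tan\varphi\;\frac{1-E_p(\varphi)}{E_p(\varphi)} .$$
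The right side is bounded on each interval $[\varphi_1,\pi/2)$ with $\varphi_1>0$, and it is asymptotic to $K_p/\varphi$ at $0$. This proves (i).

For (ii), let $\alpha=1-2\varphi/\pi$ and $\ell(t)=\log(\sin t/t)$. Dividing by $E_p(\pi/2)=1$ gives
$$E_p(\varphi)=\prod_{j<\nu}\Big(\frac{j+\varphi/\pi}{j+1/2}\Big)^2\cdot\exp\Big(2\sum_{j<\nu}\Big[\ell\big(\tfrac{\varphi+j\pi}N\big)-\ell\big(\tfrac{\pi/2+j\pi}N\big)\Big]\Big).$$
As $p\to\infty$, the product is asymptotic to $\pi\nu^{-\alpha}/\Gamma(\varphi/\pi)^2$. The exponent is a Riemann sum for $-\alpha\int_0^{\pi/2}\ell'=\alpha\log(\pi/2)$. Hence, locally uniformly in $\varphi\in(0,\pi/2)$,
$$E_p(\varphi)\sim\frac{\pi}{\Gamma(\varphi/\pi)^2}\Big(\frac\pi N\Big)^{\alpha}.\tag{8}$$
Compare this with $\varepsilon=\tan\varphi_0/\kappa$, using $\varphi=\varphi_0+O(1/\kappa)$. Bounded values of $p$ are unstable by (i). ∎

**Proof of Theorem 4.4.** The function $E_p(\varphi,\cdot)$ is continuous on $(0,1]$, tends to $1$ at $0$, and is below $\varepsilon$ at $1$. So a root $\rho$ exists. For any root, Lemma B.3 gives $\rho_p(\eta)\ge\rho$. The polynomial of Lemma B.2 satisfies $q(\rho')<\varepsilon$ for all $\rho'\in(\rho,1]$, so Lemma B.1 gives $\rho_p(\eta)\le\rho$. Thus every root equals $\rho_p(\eta)$. ∎

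**Proof of Theorem 4.5.** Keep $\alpha=1-2\varphi/\pi$, and put $s=\eta L=\varepsilon\kappa$.

*Upper bounds on $\delta_p$.* Unstable step sizes have $\rho_p(\eta)\ge1$, so assume stability. Let $\rho=\rho_p(\eta)$ and take $q$ from Lemma B.2, so that $q(\rho)=\varepsilon$. The function $q^{1/\alpha}$ has positive real part in the unit disk and equals $1$ at $0$. Harnack's inequality gives $\varepsilon^{1/\alpha}\ge(1-\rho)/(1+\rho)$, and so
$$1-\rho\le2\varepsilon^{1/\alpha}.$$

If $s\ge1$, then $1/\alpha\ge\max\{2,\pi s/(2(1-\varepsilon))\}$. Since $\log(1/\varepsilon)\ge1-\varepsilon$,
$$\varepsilon^{1/\alpha}=\varepsilon^2\,\varepsilon^{1/\alpha-2}\le \kappa^{-2}s^2e^{2-\pi s/2}=O(\kappa^{-2}).$$

If $s\le1$, then $\varepsilon\le1/\kappa$ and $1/\alpha\ge1+\frac2\pi\arctan s$. Thus
$$2\varepsilon^{1/\alpha}\le\frac{2s}\kappa\exp\Big(-\frac2\pi\arctan(s)\log\kappa\Big)\le\frac{\pi/e+o(1)}{\kappa\log\kappa}.$$
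For the last step, values $s\ge(\log\kappa)^{-1/2}$ contribute $o(1/(\kappa\log\kappa))$. For smaller $s$ we have $\arctan s=(1-o(1))s$, and $\max_s se^{-as}=1/(ea)$.

Still for $s\le1$, we have $\varphi\ge\pi s/4$. Bounding the factors $j\ge1$ of $E_p(\varphi)$ by their values at $\varphi=0$ gives
$$\frac s\kappa>E_p(\varphi)\ge N\sin^2\frac\varphi N\ge\frac{s^2}{4N}.$$
Hence $s<4N/\kappa$, and $1-\rho\le2\varepsilon<8N/\kappa^2$.

*Lower bound on $\delta_p$.* An admissible polynomial remains admissible when $p$ increases. We may therefore assume that $p$ is odd and $p\le\kappa$. Let $\rho=1-\delta\in(0,1)$.

By (5), the numbers $\xi_0(0),\dots,\xi_\nu(0)$ are the zeros of $T_{\nu+1}-\rho T_\nu$. Evaluating this polynomial at $(\rho+\rho^{-1})/2$ gives
$$\prod_{j=0}^\nu R^2(\theta_j(0))=1-\rho^2 .$$
Since $\Psi\le N\theta/2$, we have $N\theta_j(0)\ge2j\pi$. So $\theta_\nu(0)\ge2\pi/3$, the factor $j=\nu$ is at least $1$, and $E_p(0,\rho)\le2\delta$.

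The first node $\vartheta=\theta_0(0)$ satisfies
$$\delta\cos\nu\vartheta=\cos\nu\vartheta-\cos(\nu+1)\vartheta\le N\vartheta^2/2,$$
which implies $N\vartheta\ge\min\{2,\sqrt{N\delta}\}$. Next, $R^2\ge2\rho(1-\cos\theta)$ and $\Psi'\ge N/2$ give
$$\frac{d}{d\psi}\log R^2(\theta_j(\psi))=\frac{2\rho\sin\theta_j(\psi)}{R^2\Psi'}\le\frac4{N\theta_j(0)} .$$
Integrating over $[0,\varphi]$ and summing over $j$, we obtain
$$E_p(\varphi,1-\delta)\le2\delta\exp\Big(\frac{4\varphi}{\min\{2,\sqrt{N\delta}\}}+\frac{2\varphi}\pi(1+\log N)\Big).$$

Choose $\delta=c\min\{N/\kappa^2,1/(\kappa\log\kappa)\}$ and $\eta=4\delta/\mu$. Then $\varphi\le8\delta\kappa$, and the exponent is $O(\sqrt c)$. For a small absolute constant $c$ we get $E_p(\varphi,1-\delta)<4\delta=\varepsilon$. Lemmas B.2 and B.1 now give the rate $1-\delta$.

For a general quadratic game, the numerical range of the GDA matrix lies in $\{\operatorname{Re}\zeta\le1-\varepsilon,\ |\zeta-1|\le\eta L\}$. The same argument applies with $\varphi=\arcsin(\eta L)\le8\delta\kappa$.

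*The constant $\pi/e$.* Take $s=\pi/(2\log\kappa)$, so that $2\varepsilon^{1/\alpha}=(\pi/e+o(1))/(\kappa\log\kappa)$. The function $((1-z)/(1+z))^\alpha$ belongs to the Hardy space $H^1$, and its boundary values lie in the convex sector $|\arg|\le\pi/2-\varphi$. Its Fejér means are therefore admissible, and they converge to it inside the disk. By Lemma B.1, every $\rho<1$ with $(1-\rho)/(1+\rho)<\varepsilon^{1/\alpha}$ is an upper bound for $\rho_p(\eta)$ once $p$ is large. ∎

**Proof of Theorem 4.7.** *Step 1: a multiplier.* For a real polynomial $q$ with $q(0)=1$ and $q(1)=0$, write $q=X+iY$ and $d=|1-z|^2$ on the unit circle. The functions $K=X/d$ and $Y^2/d$ extend continuously to $z=1$. We claim that $q$ can be chosen so that, on the whole circle,
$$K>0,\qquad Y^2/d<K\,(1-X+X/\tau^2).\tag{9}$$

We may assume $\tau>1$. Fix $\lambda\in(1-\tau^{-2},1)$. The ellipse $Y^2+(1-\tau^{-2})X^2<\lambda X$ contains $1$ and has $0$ on its boundary. Let $F$ be the conformal map of the disk onto it with $F(0)=1$ and $F'(0)<0$. By symmetry and Schwarz reflection, $F$ has real coefficients and is analytic near the closed disk, with $F(1)=0$ and $F'(1)\ne0$.

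For $F$ we have $K>0$, with $K(1)=F'(1)^2/\lambda$, and the second inequality in (9) holds with margin $(1-\lambda)K$. Take $q$ to be $1-z$ times a Taylor polynomial of $F/(1-z)$. These polynomials converge to $F$ on the circle with all derivatives, so (9) holds for one of them. Put $p_0=\deg q-1$.

For small $\tau$, take $q=(1-z)(1+\frac35z^3)$ instead. Then
$$2K=1+\frac35\,\frac{\sin(7\theta/2)}{\sin(\theta/2)}>0,$$
since the quotient has minimum $-1.63\ldots$ At $z=1$ we have $Y^2/d=2.56<2.6=K$. So (9) holds on a fixed neighborhood of $z=1$ for all $\tau\le1$, and it holds elsewhere once $\tau$ is small.

*Step 2: a matrix inequality.* The singular value decomposition of $A$ splits $G^{(Alt)}$ orthogonally into blocks
$$G_a=\begin{bmatrix}1&-a\\a&1-a^2\end{bmatrix},\qquad 0<a\le\tau .$$
Let $h=1-q$. The Hermitian part of $I-hG_a$ is
$$M_a=\begin{bmatrix}X&-iaY\\ iaY&X+a^2(1-X)\end{bmatrix}.$$
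By (9) and compactness, there is $\gamma>0$ with $K>\gamma$ and
$$Y^2/d\le(K-\gamma)\big(1-X-\gamma+(X-\gamma d)/\tau^2\big).$$
This remains true with $a$ in place of $\tau$. So for $z\ne1$ the matrix $M_a-\gamma\operatorname{diag}(d,d+a^2)$ has a positive first diagonal entry and a nonnegative determinant. It is therefore positive semidefinite.

*Step 3: summation.* Let $v_t=u_t$ for $0\le t\le T$, and $v_t=0$ otherwise. Write $v_t^y$ for the second block. Parseval's identity and Step 2 give
$$\gamma\sum_{t\in\mathbb Z}\big(\|v_t-v_{t-1}\|^2+\|\eta Av^y_t\|^2\big)\le\sum_{t=0}^T\Big(\|v_t\|^2-\sum_{l\ge1}h_l\langle v_t,Gv_{t-l}\rangle\Big).$$
By (1) and $h(1)=1$, the terms on the right vanish for $t>p_0$. The right side is therefore at most $C(\tau)\|r_0\|^2$.

The term $t=T+1$ on the left bounds $\|u_T\|$, and hence $\|r_{T+1}\|$. The alternating update gives $u_t^y=\eta A^Tx_{t+1}$. Letting $T\to\infty$ proves the stated inequality, and also shows that $u_t-u_{t-1}\to0$.

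If the weights are bounded, then
$$(I-G)u_t=G\sum_i\beta_i(u_{t-i-1}-u_t)\to0 .$$
Since $I-G$ is invertible, $u_t\to0$, and so $w_t\to w^*$. ∎
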